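# Greedy Node Selection Needs Θ(k log log k) Nodes in the Worst Case to Compete with the Best k Medoids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node selectors for graph contrastive learning, such as that of E²GCL, greedily reduce a k-medoids cost on aggregated features. The usual 1−1/e guarantee measures the reduction, and gives no multiplicative bound on the cost that remains. We determine how many nodes exact greedy selection needs, in the worst case, to come within a constant factor of the best k nodes. The answer is Θ(k log log k) in general metric spaces and Θ(k log(2+min{d, log k})) in Euclidean dimension d. Below this budget the ratio is unbounded, and above it the ratio is at most 2. The lower bound also holds for the sampled, cluster-based selector of E²GCL, with the sample size from its analysis and an optimal k-means partition into at most k/2 clusters. The upper bound extends to the cluster-based objective when all nodes are scanned and one seed per cluster is added. As a consequence, the add heuristic for metric facility location on n points with uniform opening costs has approximation ratio Θ(log log n).**

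***Index Terms*—Coreset Selection, Greedy Algorithm, k-Medoids, Lower Bound**

## I. Introduction

Training a graph neural network on a few representative nodes can save much of the cost of contrastive learning. E²GCL [1], following gradient-based coreset selection [2], reduces the choice of these nodes to a k-medoids problem. It relaxes the distances between clusters, and then repeatedly adds the sampled node that lowers the cost most.

Theorem 3 of [1] states an approximation ratio of $1-1/e-\epsilon$. Its proof sketch ends with $RS(V_s)\ge(1-1/e-\epsilon)RS(V_{opt})$. For a cost that is minimized, every feasible set satisfies this inequality. We therefore read the theorem as the standard guarantee on cost *reduction* [3], [4]. However, the gradient error bound in [1] depends on the *remaining* cost.

With exactly $k$ nodes, the remaining cost of greedy selection can be arbitrarily larger than the optimum $\mathrm{OPT}_k$ [5], [6]. The natural repair is a larger budget, and the question is how much larger it must be. As Tab. I shows, existing bounds depend on the number of nodes $n$ or on the quality of a starting solution. There are two technical challenges in removing this dependence.

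- A lower bound must lure greedy selection into many wasted steps. Each lure needs supporting nodes, and covering those nodes increases $k$.
- An upper bound cannot rely on geometric decay of the cost, since the initial cost is not bounded in terms of $k$ and $\mathrm{OPT}_k$.

Write
$$\Lambda(k,d)=\ln\bigl(2+\min\{d,\ln k\}\bigr),$$
where $d=\infty$ stands for general metric spaces.

TABLE I: Guarantees on the remaining cost. Here $c_0,C_0>0$ are absolute constants.

| Result | Starting set | Nodes added | Cost / $\mathrm{OPT}_k$ |
|---|---|---|---|
| Greedy [5], [6] | empty | $k$ | unbounded |
| Greedy [3], [7] | $\beta$-approximate | $k\ln(\beta/\varepsilon)$ | $\le1+\varepsilon$ |
| Greedy variant [8] | empty | $O(k\log(n/\varepsilon))$ | $\le1+\varepsilon$ |
| **Theorem 1** | empty | $c_0k\Lambda(k,d)$ | unbounded |
| **Theorem 2** | arbitrary | $C_0k\Lambda(k,d)+k\ln(1/\varepsilon)$ | $\le1+\varepsilon$ |

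Our contributions are as follows.

- We construct Euclidean instances on which greedy selection wastes $\Omega(k\Lambda(k,d))$ steps. Thus no constant multiple of $k$ gives a bounded ratio in all dimensions.
- We prove a matching upper bound. To our knowledge, it is the first bound for greedy selection from an arbitrary start that depends on neither $n$ nor the spread of the distances.
- We transfer both bounds to the cluster-based objective of [1], under the conditions in Theorem 3, and to facility location with uniform opening costs.

## II. Preliminary and Related Works

### A. Greedy Node Selection

We identify node $v$ with its aggregated feature $\mathbf A_n^L\mathbf X[v]\in\mathbb R^d$, so $V$ is a multiset of $n$ points. Every multiset arises from real features, because an edgeless graph with self-loops has $\mathbf A_n=\mathbf I$. More generally, $V$ may lie in any metric space with distance $D$. The objective in Eq. (12) of [1] is
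$$\mathrm{cost}(S)=\sum_{v\in V}D(v,S),\qquad \mathrm{OPT}_k=\min_{S\subseteq V,\ |S|\le k}\mathrm{cost}(S),$$
with $\mathrm{cost}(\emptyset)=\infty$.

**Definition 1** (Greedy Selection). *Given $S_0$, step $t$ chooses $s_t\in V$ minimizing $\mathrm{cost}(S_{t-1}\cup\{s_t\})$ and sets $S_t=S_{t-1}\cup\{s_t\}$. Ties are broken arbitrarily.*

For nonempty $S$, the *gain* of a point $y$ is $\sum_v\max\{0,D(v,S)-D(v,y)\}$. The gain $g_t$ of step $t$ is nonincreasing in $t$. Adding a set gains at most the sum of the gains of its elements. Hence, for nonempty $O\subseteq V\cup S_0$,
$$\mathrm{cost}(S_{t-1})-\mathrm{cost}(O)\le |O|\,g_t. \tag{1}$$

### B. Cluster-based Selection

Given a partition $C_1,\dots,C_{n_c}$ with centroids $\mu_i$ and radii $d_i^{max}=\max_{v\in C_i}\|v-\mu_i\|$, Definition 1 of [1] minimizes
$$RS(S)=\sum_i\sum_{v\in C_i}\min\Bigl\{\min_{u\in S\cap C_i}\|v-u\|,\ \min_{u\in S\setminus C_i}\|\mu_i-u\|+d_i^{max}\Bigr\}.$$
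With budget $b$, Algorithm 2 of [1] makes $b$ greedy steps, each restricted to a uniform sample of unselected nodes. Its analysis uses the sample size $n_s=(n/b)\log(1/\epsilon)$.

### C. Related Works

The closest work is by Hsu and Telgarsky [7], who show that $O(k\log(1/\varepsilon))$ greedy steps suffice from a constant-factor initial solution. Theorem 1 shows that this initialization cannot be dropped. Young [8] treats arbitrary, non-metric costs. Luschgy and Pagès [9] study asymptotic rates of greedy quantization for fixed distributions in $\mathbb R^d$. Recent graph coreset methods [10], [11] analyze other selection rules and objectives.

Our lower bound concerns the greedy rule. A different ordering, due to Mettu and Plaxton [12], is constant-competitive without extra nodes.

We borrow two ideas. Light points that distract a greedy rule appear in lower bounds for greedy k-means++ [13]. The radii in Sec. IV-A are a variant of those in [12], and their sum was related to facility location cost in [14].

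## III. Lower Bound

**Theorem 1.** *There is $c_0>0$ such that, for all integers $k\ge2$ and $d,\Gamma\ge1$, some multiset of at most $\Gamma k^{O(1)}$ points in $\mathbb R^d$ has the following property. Every greedy run from $S_0=\emptyset$ satisfies $\mathrm{cost}(S_t)>\Gamma\cdot\mathrm{OPT}_k$ for all $t\le c_0k\Lambda(k,d)$.*

### A. Insights on Wasted Steps

Consider a heavy point, the *anchor*, at distance $r\ll1$ from the selected set. Greedy prefers a light *decoy* at distance $x\ll r$ from the anchor if the decoy also saves about $x$ for a distant group of comparable weight. To avoid being selected itself, this group must be scattered over about $1/r$ locations, its *satellites*.

One group can support about $r/x$ anchors, provided their decoys approach it one after another. For $x=r^4$, the group therefore costs far less than one location per anchor. Repeating the step $r\mapsto r^4$ gives order $\log\log k$ decoys per anchor.

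### B. Construction

We first build a weighted gadget with $J\ge1$ stages. Weights become multiplicities later.

*1) Parameters.* Let $\delta_j=4^{-4^j}$ for $j\ge0$, so $\delta_j=\delta_{j-1}^4$ and $\delta_1=1/256$. Let $P_1=1$, and $P_j=\delta_{j-1}^{-2}=2^{4^j}$ for $j\ge2$. Put $\sigma_j=P_j\delta_j$ and $m=P_J$. Then $\sigma_1=\delta_1$ and $\sigma_j=\delta_{j-1}^2$ for $j\ge2$, so
$$\sum_{l>j}\sigma_l\le\delta_j/128\qquad(j\ge1). \tag{2}$$
At stage $j$, split $\{0,\dots,m-1\}$ into consecutive *groups* of size $P_j$. Index $i$ lies in the group $G_j(i)$ at *position* $p_j(i)=i\bmod P_j$.

*2) Directions.* For $N\ge2$, there are $N$ unit vectors in dimension $\lceil64\ln N\rceil$ with pairwise inner products at most $1/4$. This follows by applying Hoeffding's inequality to random sign vectors. In mutually orthogonal subspaces, choose such systems:

- vectors $e_i$, one per index;
- for each stage separately, vectors $f_G$, one per group;
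- vectors $h_\ell$, one per satellite defined below.

Let $z,z'$ be orthonormal vectors orthogonal to all these subspaces.

*3) Anchors and decoys.* For $u$ in the span of $z'$ and the $f_G$ with $\|u\|\le0.03$, define the unit vector $T_i(u)=\sqrt{1-\|u\|^2}\,e_i+u$. It satisfies
$$\|u-u'\|\le\|T_i(u)-T_i(u')\|\le2\|u-u'\|.$$
Put $u_{i,j}=\sum_{l\le j}(\sigma_l+p_l(i)\delta_l)f_{G_l(i)}$. The anchor $a_i$ has weight 1, and its decoys $y_{i,1},\dots,y_{i,J}$ each have weight $\eta\le\delta_J/(5mJ)$:
$$a_i=T_i(u_{i,J}),\qquad y_{i,j}=T_i\bigl(u_{i,j}+\delta_jf_{G_j(i)}+\tau_{i,j}z'\bigr).$$
These $J+1$ points form *family* $i$. We choose $\tau_{i,j}\in[0,4\delta_j]$ so that
$$\|y_{i,j}-a_i\|=x_{i,j}:=\delta_j\bigl(4-p_{j+1}(i)/P_{j+1}\bigr)\in(3\delta_j,4\delta_j], \tag{3}$$
with the convention $p_{J+1}(i)=0$. This is possible by continuity. By (2), the distance is below $3\delta_j$ at $\tau_{i,j}=0$, and it is at least $4\delta_j$ at $\tau_{i,j}=4\delta_j$.

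In every point of family $i$, the coefficient of $f_{G_l(i)}$ lies in $[0,2\sigma_l]$. Thus all arguments of $T_i$ have norm below $7\delta_1<0.03$, as required.

*4) Satellites and root.* Each stage-$j$ group $G$ has $40/\delta_{j-1}$ satellites
$$\ell=f_G+(3/4-2\sigma_j)z+3h_\ell,$$
each of weight $\delta_{j-1}/2$. Their total weight is 20. The *root* is $o=-z/2$.

There are $160m$ satellites at stage 1, and fewer than $m$ at all later stages together. Hence the gadget has at most $200m$ locations other than decoys. It has at most $2m$ groups, its non-root weight is at most $42m$, and its dimension is $O(J4^J)$.

### C. Theoretical Analysis

**Lemma 1.** *The gadget has the following properties.*

1. *Family points are at distance $\sqrt5/2$ from $o$. Points of different families are farther apart than this.*
2. *For a satellite $\ell$ of a stage-$j$ group $G$, put $\varphi_j(\theta)=(\|\ell\|^2+1-2\theta)^{1/2}$. Then $\|\ell-o\|=\varphi_j(\sigma_j)$, and $\|\ell-y\|=\varphi_j(\langle y,f_G\rangle)$ for every family point $y$. On $[-1,1]$ we have $3<\varphi_j<4$, and $20\varphi_j$ decreases at a rate between 5 and 7.*
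3. *This satellite is at least as close to $o$ as to any other satellite, or to any point of a family $i\notin G$.*

*Proof.* Family points are unit vectors orthogonal to $z$. Points of different families have inner product at most $1/4+0.03^2$, so their squared distance exceeds $1.49$. This proves (1).

Part (2) follows by expanding squares, using $10.5<\|\ell\|^2<10.6$ and $\varphi_j'=-1/\varphi_j$.

For (3), two satellites have squared distance at least $9\cdot\frac32>\varphi_j(\sigma_j)^2$. A point $y$ of a family $i\notin G$ has $\langle y,f_G\rangle\le2\sigma_j/4<\sigma_j$. □

Call a selected set *regular at stage $j$* if it misses some stage-$j$ decoy and consists of:

- the root and all decoys of earlier stages;
- some satellites of earlier stages;
- in each stage-$j$ group, the stage-$j$ decoys of an initial segment of positions.

**Lemma 2.** *If the selected set is regular at stage $j$, the best gain is at least $\delta_J$. Every point attaining it is either the next stage-$j$ decoy of some group or a satellite of an earlier stage.*

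*Proof.* First ignore the weights of decoys, and put $x_{i,0}=\sqrt5/2$. By Lemma 1, a satellite helps only itself. A point of family $i$ helps only $a_i$ and the satellites of groups containing $i$.

A group of an earlier stage $l$ gains nothing from a family point, since its last decoy already has the largest possible coordinate $2\sigma_l$. Groups of later stages together gain at most $7\sum_{l>j}\sigma_l<\delta_j/2$.

Take an unfinished stage-$j$ group, with next index $i$ at position $p$. Its satellites are currently at distance $\varphi_j(\sigma_j+p\delta_j)$. The anchor $a_i$ is at distance $x:=x_{i,j-1}>3\delta_{j-1}$. Hence $y_{i,j}$ gains at least
$$(x-4\delta_j)+5\delta_j=x+\delta_j .$$
We compare this with the other candidates.

- Any other unselected point of family $i$ has coordinate $\sigma_j+p\delta_j$ along $f_{G_j(i)}$. It gains at most $x+\delta_j/2$.
- Consider a family at position $p+w$ in the same group, where $w\ge1$ and so $j\ge2$. By (3), its anchor is at distance $x-w\delta_{j-1}^3\le x-256w\delta_j$. Its points gain at most $x-256w\delta_j+7(w+1)\delta_j+\delta_j/2<x$.
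- A point of a family whose stage-$j$ decoy is selected gains nothing from its stage-$j$ group. Its gain is at most $4\delta_j+\delta_j/2<x$.
- A satellite of stage $j$ or later gains less than $2\delta_{j-1}<x$.

Thus every candidate excluded by the lemma loses to some next decoy by at least $\delta_J/2$. Restoring the decoy weights adds between $0$ and $2mJ\eta<\delta_J/2$ to each gain. □

*Proof of Theorem 1.* If $\min\{d,\ln k\}$ is below a fixed constant, take $k$ distinct points. Then $\mathrm{OPT}_k=0$, while fewer than $k$ points have positive cost. This suffices for small $c_0$.

Otherwise, take the largest $J$ such that $200P_J\le k$ and the gadget fits in dimension $d-1$. Then $J=\Omega(\Lambda(k,d))$. Place $q=\lfloor k/(200m)\rfloor$ translated copies of the gadget at spacing 10 along a new orthogonal axis. Give each root weight $W=200qm$, and set $\eta=\delta_J/(5qmJ\Gamma)$. All weights are integer multiples of $\eta$. Dividing by $\eta$ gives a multiset of $\Gamma k^{O(1)}$ points, since $1/\delta_J\le256m^2$.

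We claim that greedy first selects all roots. Suppose that only roots have been selected and some root is missing. Let $y$ be a non-root point, and $o$ the root of its copy. Every root is at least as close to $o$ as to $y$. Also $1\le\|y-o\|\le4$, and the total non-root weight is at most $42qm$.

- If $o$ is unselected, choosing $o$ beats choosing $y$ by at least $W-168qm>0$.
- If $o$ is selected, $y$ gains at most $168qm$, whereas a missing root gains at least $10W$.

This proves the claim. Afterwards every point is within distance 4 of a selected root, so different copies do not interact.

By Lemma 2, each copy stays regular until all its decoys are selected. For $t<qmJ$ some decoy is missing, so $\mathrm{cost}(S_t)\ge\delta_J$. On the other hand, selecting the at most $k$ non-decoy locations gives
$$\mathrm{OPT}_k\le qmJ\eta=\delta_J/(5\Gamma).$$
Finally, $qmJ\ge kJ/400$. □

## IV. Upper Bound

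**Theorem 2.** *There is $C_0$ with the following property. Let $V$ lie in $\mathbb R^d$, or in any metric space with $d=\infty$. Run greedy selection from any finite set $S_0$. Let $O\subseteq V\cup S_0$ with $1\le|O|\le k$, and let $0<\varepsilon\le1$. Then*
$$\mathrm{cost}(S_t)\le(1+\varepsilon)\,\mathrm{cost}(O)\quad\text{for all } t\ge C_0k\Lambda(k,d)+k\ln(1/\varepsilon).$$

We may assume $S_0\ne\emptyset$, at the price of one step. Fix $\lambda>0$. We will count the steps with $g_t\ge\lambda$ by charging them to nodes.

Write $D_t(v)=D(v,S_{t-1})$ and $\Delta_t(v)=D_t(v)-D_{t+1}(v)$, so that $g_t=\sum_v\Delta_t(v)$. Let $N_v(\rho)$ be the number of nodes within distance at most $\rho$ of $v$.

### A. Node Allowances

For every node $v$ and every $\rho\ge0$,
$$D_t(v)\le2\rho+g_t/N_v(\rho). \tag{4}$$
Indeed, selecting $v$ would save at least $D_t(v)-2\rho$ for each of these $N_v(\rho)$ nodes.

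Define $\rho_v=\min\{\rho:\rho N_v(\rho)\ge\lambda\}$. The *allowance* of $v$ is $\alpha_v=\rho_v/\lambda\in[1/n,1]$. Put $\alpha=\sum_v\alpha_v\in[1,n]$.

**Lemma 3.** *For every nonempty $O$, we have $\alpha\le2|O|+3\,\mathrm{cost}(O)/\lambda$. If $g_t\ge\lambda$, then $D_t(v)\le3\alpha_vg_t$.*

*Proof.* Assign each node to a nearest point of $O$. Suppose $o$ receives $n_o\ge1$ nodes at mean distance $\bar D$. At least half of them lie within $2\bar D$ of $o$. So each of them has $\rho_v\le D(v,o)+2\bar D+2\lambda/n_o$. Summing gives the first claim.

The second claim is (4) with $\rho=\rho_v$, since $N_v(\rho_v)\ge1/\alpha_v$. □

Put $H=\min\{60\alpha,\ 40\cdot9^d\}\ge60$.

**Proposition 1.** *The number of steps with $g_t\ge\lambda$ is $O(\alpha\ln\ln H)$.*

The next two subsections prove this and consider only such steps.

### B. Cheap Moves

A *move* is a pair $(v,t)$ with $\Delta_t(v)>0$. It has four parameters:

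- the old distance $r=D_t(v)$;
- the new distance $x=D(v,s_t)<r$;
- the *level* $M$, which is the power of $5/4$ with $M\le N_v(r/4)<5M/4$;
- the *outer radius* $R=\min\{\rho:N_v(\rho)\ge5M/4\}>r/4$, which is $\infty$ if there is no such $\rho$.

Note that $R$ depends only on $v$ and $M$. By (4) with $\rho=r/4$,
$$g_t\ge Mr/2. \tag{5}$$

**Definition 2** (Cheap Move). *A move is cheap if at least one of the following holds:*

- *(a) $r\le4\rho_v$;*
- *(b) $x=0$ or $N_v(x/4)<M$;*
- *(c) $R/r<21$;*
- *(d) $21\le R/r\le H$ and $R/x\ge(R/r)^{3/2}$.*

**Lemma 4.** *For each node $v$, the sum of $\Delta_t(v)/g_t$ over its cheap moves is $O(\alpha_v\ln\ln H)$.*

*Proof.* Moves of type (a) contribute at most $4\rho_v/\lambda=4\alpha_v$.

Every other move has $5M/4>N_v(\rho_v)\ge1/\alpha_v$. The sum of $2/M$ over these levels is $O(\alpha_v)$. By (5), a move contributes at most $(2/M)(r-x)/r$. It therefore suffices to show that, at one level, the terms $(r-x)/r\le1$ sum to $O(\ln\ln H)$.

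There is at most one move of type (b), since later moves have lower levels. Moves of type (c) have $R/21<r<4R$, so their terms sum to at most 84. From one move of type (d) to the next, $\ln(R/r)$ grows by a factor of at least $3/2$. It stays in $[\ln21,\ln H]$, so there are $O(\ln\ln H)$ such moves. □

Consequently, cheap moves supply at least half of $g_t$ in only $O(\alpha\ln\ln H)$ steps.

### C. Pulled Steps

Call each remaining step *pulled*. Among its non-cheap moves, choose one with the largest old distance, and call its node $u$ the *leader*. In this subsection $r,x,M,R$ are the parameters of the leader's move. Define
$$F_t=\{v: D(v,u)\ge R,\ \Delta_t(v)>0\}.$$
We show that these distant nodes must account for the choice of $s_t$ over $u$.

**Lemma 5.** *In a pulled step, $Mr/2\le g_t\le5Mr/2$. Every $v\in F_t$ satisfies $M\alpha_v>1$ and*
$$20r\le D_t(v)\le7.5\,M\alpha_vr. \tag{6}$$
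*Moreover,*
$$1\le\sum_{v\in F_t}\frac{16\alpha_v}{\sqrt{M\alpha_v}}\cdot\frac{\Delta_t(v)}{r}. \tag{7}$$

*Proof.* Each node with a non-cheap move lies within $r$ of $s_t$, and hence within $2r<R$ of $u$. There are fewer than $5M/4$ such nodes, and each gains at most $r$. Together they supply more than half of $g_t$. With (5), this gives the bounds on $g_t$.

Now compare selecting $u$ with selecting $s_t$. The replacement increases the resulting distance of any node $v$ by at most $\min\{\Delta_t(v),x\}$. For a node within $x/4$ of $u$, it lowers that distance from at least $3x/4$ to at most $x/4$.

Since (b) fails, $x>0$ and at least $M$ nodes lie within $x/4$ of $u$. Fewer than $M/4$ other nodes are at distance less than $R$ from $u$. As $s_t$ is a best choice,
$$\sum_{v\in F_t}\min\{\Delta_t(v),x\}\ \ge\ Mx/2-Mx/4\ =\ Mx/4. \tag{8}$$
In particular, $|F_t|\ge M/4$ and $R<\infty$.

For $v\in F_t$, we have $D_t(v)>D(v,s_t)\ge R-r\ge\max\{20r,R/2\}$, since (c) fails. Lemma 3 gives $D_t(v)\le7.5M\alpha_vr$. This proves (6), and also
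$$21\le R/r\le15M\alpha_v. \tag{9}$$
Thus $M\alpha_v>1$. Summing (9) over $F_t$ gives $R/r\le60\alpha$.

In $\mathbb R^d$ there is a second bound. By the volume bound for a $1/4$-net, the unit sphere splits into at most $9^d$ sets of diameter at most $1/2$. So at least $M/(4\cdot9^d)$ nodes of $F_t$ have their directions from $s_t$ in one such set. Let $y$ be the one nearest to $s_t$. Each of these nodes $v$ satisfies
$$\|v-y\|\le\|v-s_t\|-\tfrac12\|y-s_t\|\le D_t(v)-R/4 .$$
The gain of $y$ is thus at least $MR/(16\cdot9^d)$, and it is at most $5Mr/2$. Hence $R/r\le40\cdot9^d$.

We have shown $21\le R/r\le H$. Since (d) fails, (9) yields $r/x<\sqrt{R/r}\le4\sqrt{M\alpha_v}$ for every $v\in F_t$. By (8), $1\le\sum_{v\in F_t}4\Delta_t(v)/(Mx)$, and (7) follows. □

The next lemma limits how often one node can be charged in (7).

**Lemma 6.** *Fix a node $v$ and a level $M>1/\alpha_v$. Let $t_1<\dots<t_p$ be the pulled steps whose leader has level $M$ and for which $v\in F_t$. Let $r_1,\dots,r_p$ be the old distances of their leaders. Then*
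$$\sum_{i=1}^p\Delta_{t_i}(v)/r_i\le20\bigl(1+\log_2(M\alpha_v)\bigr).$$

*Proof.* Let $i\le j$, and let $u_j$ be the leader of step $t_j$. Gains are nonincreasing, so Lemma 5 gives $r_j\le5r_i$. Apply (4) to $u_j$ at the earlier time $t_i$, with $\rho=r_j/4$:
$$D_{t_i}(u_j)\le r_j/2+g_{t_i}/M\le5r_i .$$
Also $D(s_{t_j},u_j)<r_j\le5r_i$. So $s_{t_j}$ was already within $10r_i$ of the selected set before step $t_i$. It follows that
$$D_{t_j+1}(v)=D(v,s_{t_j})\ge D_{t_i}(v)-10r_i. \tag{10}$$

Let $B=D_{t_1}(v)$, so $B\ge20r_1$ by (6). By (10), every $D_{t_j}(v)$ lies in $[B/2,B]$. Then (6) places every $r_j$ in $[B/(15M\alpha_v),\,B/20]$. This range is covered by at most $1+\log_2(M\alpha_v)$ intervals of the form $[w,2w)$.

For one such interval, apply (10) to the first index $i$ with $r_i\in[w,2w)$ and to $j=p$. The steps belonging to the interval decrease the distance of $v$ by at most $20w$ in total. They contribute at most 20 to the sum. □

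*Proof of Proposition 1.* Sum (7) over the pulled steps and apply Lemma 6. Their number is at most
$$\sum_v320\,\alpha_v\sum_{M>1/\alpha_v}\frac{1+\log_2(M\alpha_v)}{\sqrt{M\alpha_v}}=O(\alpha),$$
because $M$ runs over powers of $5/4$. Lemma 4 bounds the number of other steps. □

*Proof of Theorem 2.* If $\mathrm{cost}(O)=0$, then $V$ has at most $k$ distinct locations and $k$ steps suffice.

Otherwise, take $\lambda=\mathrm{cost}(O)/k$. Lemma 3 gives $\alpha\le5k$, so $\ln\ln H=O(\Lambda(k,d))$. By Proposition 1, the gain falls below $\lambda$ after $O(k\Lambda(k,d))$ steps. By (1), the excess over $\mathrm{cost}(O)$ is then at most $\mathrm{cost}(O)$. Again by (1), each further step multiplies any positive excess by at most $1-1/k$. □

## V. Applications

### A. The Node Selector of E²GCL

Let $RS_k^*$ be the minimum of $RS$ over sets of at most $k$ nodes.

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ such that the following hold.*

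1. *Let $1\le n_c\le k/2$, $\Gamma\ge1$, $0<\epsilon<1$ and $1\le b\le c_1k\Lambda(k,d)$. Run Algorithm 2 of [1] with budget $b$, sample size $(n/b)\log(1/\epsilon)$ and an optimal k-means partition into $n_c$ clusters. On some graph with features in $\mathbb R^d$, its output $S$ has $RS(S)>\Gamma\cdot RS_k^*$ with probability at least $0.99$.*
2. *Let $0<\varepsilon\le1$, and take any partition of $V\subset\mathbb R^d$ into $n_c\ge2$ clusters. For each $i$, let the seed $z_i$ be a node outside $C_i$ nearest to $\mu_i$. Starting from the seeds and scanning all nodes, greedy selection for $RS$ reaches $(1+\varepsilon)RS_k^*$ within $C_1k\Lambda(k,d)+k\ln(1/\varepsilon)$ steps.*

For $n_c=1$ we have $RS=\mathrm{cost}$, and Theorem 2 applies without seeds.

*Proof.* (1) If $\Lambda(k,d)$ is bounded, $k$ distinct nodes suffice as before. Otherwise, take the construction of Theorem 1 for $\lceil k/2\rceil$. Add $n_c-1$ nodes on the axis through the roots, very far from the construction and from each other.

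The optimal partition consists of the construction and these singletons, since any other partition puts two very distant nodes together. Once an original node is selected, $RS$ equals $\mathrm{cost}$. Each added node is at least as close to a root as to any other point of that root's copy. So within the construction the roots are still selected first, and afterwards the added nodes do not affect the gains of non-root points. Lemma 2 applies unchanged. The optimum covers the added nodes with $n_c-1$ further choices.

Finally, duplicate every node $Q$ times. Each location keeps a fixed fraction of the nodes, while the sample size grows with $Q$. For large $Q$, with probability at least $0.99$, all $b$ samples contain every unselected location. The sampled run is then an exact greedy run.

(2) Put $\pi_i=\|\mu_i-z_i\|+d_i^{max}$. Join nodes of the same cluster by edges of Euclidean length, and join each $v\in C_i$ to a new point $*$ by an edge of length $\pi_i$. Let $D$ be the shortest-path distance. For $v\in C_i$,
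$$D(v,S\cup\{*\})=\min\Bigl\{\pi_i,\ \min_{u\in S\cap C_i}\|v-u\|\Bigr\}.$$
Hence $\mathrm{cost}(S\cup\{*\})\le RS(S)$, with equality when $S$ contains the seeds. Apply Theorem 2, starting from the seeds and $*$, and comparing with an optimal set together with $*$.

The dependence on $d$ survives. Its only use, in Lemma 5, involves nodes whose distance decreases in step $t$. These lie in the cluster of $s_t$, and their distance to $s_t$ is Euclidean. Within a cluster, $D$ is at most the Euclidean distance, so the same argument applies. □

### B. Facility Location

Facility location with uniform opening cost $\lambda>0$ minimizes $\lambda|S|+\mathrm{cost}(S)$ over $S\subseteq V$. The *add heuristic*, which goes back to Kuehn and Hamburger [15], runs greedy selection from the empty set until the gain falls below $\lambda$.

**Theorem 4.** *On at most $n$ points, the worst-case approximation ratio of the add heuristic for this problem is $\Theta(\Lambda(n,d))$. In particular, it is $\Theta(\log\log n)$ in general metric spaces.*

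*Proof.* Let $O$ be optimal, with value $Z$. At termination, (1) gives $\mathrm{cost}(S)\le Z$. Lemma 3 gives $\lambda\alpha\le3Z$. Since $\alpha\le n$, Proposition 1 yields $\lambda|S|=O(Z\Lambda(n,d))$.

The lower bound is trivial when $\Lambda(n,d)$ is bounded. Otherwise, use the construction of Theorem 1 with $\Gamma=1$ and with $k$ a sufficiently small power of $n$. In the units of its weights, take $\lambda=\delta_J/2$. By Lemma 2, the heuristic opens all $\Omega(k\Lambda(n,d))$ decoys. The optimum is at most $k\lambda+\delta_J/5\le(k+1)\lambda$. □

## VI. Conclusion

Exact greedy selection competes with the best $k$ medoids once its budget reaches order $k\log(2+\min\{d,\log k\})$, and in the worst case no earlier. This determines, up to a constant factor, the budget at which a guarantee on cost reduction becomes a guarantee on the cost itself.

The results are asymptotic and the constants are not optimized. Our second stage of decoys appears only when $k$ exceeds $10^7$. The upper bound requires a full scan, since a sample can miss a single distant node in every round. We do not know whether the seeds in Theorem 3 can be omitted for k-means partitions.
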